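# On the Closure Problem for Sums of Generalized Ridge Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Sums $g_1(A_1x)+\dots+g_r(A_rx)$ with fixed linear maps $A_i$ arise in tomography, in projection pursuit and in shallow networks with shared weights. The *closure problem* asks on which domains these sums form a closed space. We determine, in every dimension, the convex bodies on which they are closed for all finite families of maps. In $L^p$, $1\le p<\infty$, this holds exactly when the sections parallel to each fixed plane have bounded eccentricity. In the uniform norm, it holds exactly when all limits of rescaled planar sections are bodies without corners. Every body of positive curvature satisfies both conditions, and every failure is already witnessed by two maps. The proof starts from the differential constraints that describe the universality classes of shallow invariant networks. We show that, in the interior of the domain, these constraints yield an exact decomposition with no loss of smoothness. We then carry the decomposition to the boundary by induction over sections.

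## 1 Introduction

Generalized ridge functions $g(Ax)$ are among the simplest multivariate functions, and sums of finitely many of them underlie several approximation methods. Which functions such sums *approximate* is well understood [11, 15]. Much less is known about which functions they *represent*.

The two notions agree when the space of sums is closed. If it is not, some bounded sequences of sums can only be written with diverging summands, and best approximations may fail to exist. By duality, the tomographic transform that records the projections along the maps $A_i$ then has non-closed range. The closure problem was first studied for this reason [7, 14]. Boman [2] proved closedness in $L^p$ on planar Lipschitz domains, and for projections along lines in $\mathbb R^3$ under a curvature assumption. He also showed that smoothness and convexity of the domain do not suffice.

Our starting point is the work of Pacini, Santin, Lepri and Trivedi [13] on a different question, the universality of equivariant networks. They describe the limits of shallow invariant networks through the differential operators whose symbols vanish on the row spaces of the $A_i$. Their main test is a product of directional derivatives, one from each kernel. We use this product constructively. Omitting some of its factors isolates a subfamily of the maps, and integrating the remaining factors leaves an error that is smooth in additional directions. This gives an induction that loses no derivatives.

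Our contributions are the following:

- On any open convex set, the differential constraints characterize the exact sums, and the summands can be taken as smooth as the sum (Theorem 6).
- We characterize the convex bodies on which all spaces of ridge sums are closed, both in $L^p$ and in the uniform norm (Theorem 8). This is our main result.
- We deduce closedness on all bodies of positive curvature, and a description of the range of the tomographic transform (Proposition 10 and Corollary 11).
- We obtain exact representations for limits of shallow invariant networks, and answer the smoothness question of Buhmann and Pinkus for matrices of any rank with algebraic entries (Corollaries 12 and 13).

## 2 Related Work

Hamaker and Solmon [7] treated square-integrable ridge functions on the disc. Petersen, Smith and Solmon [14] studied sums of plane waves on more general domains and related them to the range of the Radon transform. The closest earlier results are Boman's [2], described above; see also Svensson [17] for the three-dimensional problem and Pinkus [15] for a survey. To our knowledge, no necessary and sufficient condition on the body was known in any dimension $n\ge3$.

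In the uniform norm, sums of two terms can be analyzed through paths that alternate between the two families of fibers [12]. The difficulties that arise with three or more terms are discussed in [9]. For maps of rank one, Lin and Pinkus [11] characterized the exact sums on $\mathbb R^n$, and Konyagin and Kuleshov [10] studied the boundary behavior of the summands on convex bodies. The logarithmic example that we use at corners is of the kind found in [10].

A related question, due to Buhmann and Pinkus [3], asks whether a $C^k$ sum of arbitrary ridge functions is a sum of $C^k$ ridge functions. For rank one, this holds up to a polynomial [1], and it holds exactly for rational directions [9, Section 2.2]. A recent counterexample shows that the polynomial cannot always be removed [4].

Differential criteria for ridge sums go back at least to [6, 11], and we use them in the form given in [13, Theorems 13 and 14]. For $C^\infty$ functions, exact decomposition follows from the fundamental principle of Ehrenpreis, Malgrange and Palamodov [8], which we take as an input. That principle alone does not control the summands in the norm of the sum, or up to the boundary.

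## 3 Preliminaries

### 3.1 Ridge Sums and Relations

Fix surjective linear maps $A_i:\mathbb R^n\to\mathbb R^{d_i}$, $i=1,\dots,r$, with kernels $N_i$. We assume $N_i\ne0$, since otherwise every function is a ridge sum. A *convex body* is a compact convex set with nonempty interior. It is *smooth* if each boundary point has a unique supporting hyperplane.

**Definition 1 (Ridge sums).** For a convex body $K$, and for $X=C$ or $X=L^p$ with $1\le p<\infty$, let
$$\mathcal M_X(K)=\Big\{\sum_{i=1}^r g_i\circ A_i \;\Big|\; g_i\circ A_i\in X(K)\text{ for each } i\Big\}.$$

A *tuple* is a family $u=(u_1,\dots,u_r)$ with $\partial_vu_i=0$ for all $v\in N_i$. Derivatives are distributional throughout. On an open convex set, this means that $u_i=g_i\circ A_i$, where $g_i$ has the same local regularity as $u_i$.

We write $\Sigma u=u_1+\dots+u_r$, and call $u$ a *relation* if $\Sigma u=0$. The space of continuous relations defined on the whole ambient space is denoted by $\mathcal R$. The norm of a tuple is the sum of the norms of its entries. These notions depend only on the $N_i$, so they make sense in any subspace containing them.

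**Example 2 (Tomography).** The adjoint of $\Sigma$ sends a density on $K$ to its integrals over the translates of $N_1,\dots,N_r$. When the $N_i$ are lines, this is the X-ray transform with finitely many directions.

**Example 3 (Invariant networks).** Let a finite group $G$ act linearly on $\mathbb R^n$ and transitively on $\{1,\dots,r\}$. The basis maps of an equivariant layer [13] satisfy $A_i(\gamma x)=A_{\gamma^{-1}i}(x)$ for $\gamma\in G$. The corresponding universality class is the closure of the functions $\sum_iH(A_ix)$ with $H$ continuous [13, Appendix D]. For PointNets, $A_ix=(x_i,\,x_1+\dots+x_n)$.

### 3.2 Differential Constraints

Let $I_i\subset\mathbb R[\xi_1,\dots,\xi_n]$ be the ideal generated by the forms $v\cdot\xi$ with $v\in N_i$. It consists of the polynomials that vanish on the row space of $A_i$. Put $I=I_1\cap\dots\cap I_r$. We call $f$ a *solution* if
$$P(\partial)f=0\qquad\text{for all }P\in I. \tag{1}$$
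The sum of any tuple is a solution. We denote by $\mathcal Z_X(K)$ the closed subspace of $X(K)$ formed by the functions that are solutions in the interior of $K$.

## 4 The Closure Problem

The following is the version for convex bodies of the known description of the closure [11, 13]. Proofs not given in the main text are in the appendices.

**Proposition 4.** *For every convex body $K$, the closure of $\mathcal M_X(K)$ in $X(K)$ is $\mathcal Z_X(K)$.*

The closure can be strictly larger than the space of sums. On $K=[0,1]^3$, put $t=x_2+x_3$, $s=x_2-x_3$ and $A_\pm x=(t,\,x_1\pm s)$. The solution
$$f=\frac{s}{\sqrt t}=\frac{x_1+s}{2\sqrt t}-\frac{x_1-s}{2\sqrt t}$$
extends continuously to $K$, because $|s|\le t$. Any other decomposition changes the summands by functions of $t$ alone, so the summands are always unbounded.

**Question 5.** *For which convex bodies $K$ is $\mathcal M_X(K)$ closed for every finite family of linear maps?*

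Theorem 8 answers this question for each $X$.

## 5 Main Results

We first show that the interior of the domain presents no obstruction, and then identify the obstruction at the boundary.

### 5.1 Exact Decomposition in the Interior

**Theorem 6.** *Let $\Omega\subset\mathbb R^n$ be open and convex. Let $X$ be $C^k$ or $W^{k,p}_{\rm loc}$, with $0\le k<\infty$ and $1\le p<\infty$. A function $f\in X(\Omega)$ satisfies (1) if and only if*
$$f=\sum_{i=1}^r g_i\circ A_i\qquad\text{with } g_i\in X(A_i\Omega).$$
*In particular, these sums form a closed subspace of $X(\Omega)$.*

No assumption is made on the ranks of the maps or on the relative position of their kernels.

### 5.2 Characterization of Closedness

**Definition 7 (Round and smooth sections).** Let $F\ne0$ be a subspace of $\mathbb R^n$. Translate and dilate the sections $K\cap(z+F)$, $z\in\operatorname{int}K$, to subsets of $F$ that contain $0$ and have diameter $1$. Let $\mathcal S_F(K)$ be the closure, in the Hausdorff metric, of all the sets so obtained. By Blaschke's selection theorem, it is compact.

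- $K$ has *round sections* if, for every two-dimensional $F$, every member of $\mathcal S_F(K)$ has nonempty interior in $F$.
- $K$ has *smooth sections* if, for every two-dimensional $F$, every member of $\mathcal S_F(K)$ is a smooth convex body in $F$.

Equivalently, roundness says that the ratio of inradius to diameter is bounded away from zero over the sections parallel to $F$. The bound may depend on $F$.

**Theorem 8.** *Let $K\subset\mathbb R^n$ be a convex body, $n\ge2$, and let $1\le p<\infty$.*

1. *$\mathcal M_{L^p}(K)$ is closed for every finite family of linear maps if and only if $K$ has round sections.*
2. *$\mathcal M_C(K)$ is closed for every finite family of linear maps if and only if $K$ has smooth sections.*

*If the relevant condition holds, then $\mathcal M_X(K)=\mathcal Z_X(K)$ for every family. If it fails, then closedness fails for some pair of maps of rank $n-1$.*

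Thus the answer is the same for all finite $p$, and pairs of X-ray directions decide it for all families of subspaces.

## 6 The Landscape of Convex Bodies

We now apply these results to concrete bodies and to the examples of Section 3.

### 6.1 Examples of Failure

**Proposition 9.** *Let $n\ge3$. Non-smooth convex bodies, including all polytopes, do not have round sections. Neither does the unit ball of $\ell_q^n$ for $q\neq2$.*

*Proof.* The first statement is Lemma 17(c) with $F=\mathbb R^n$, and it covers $q=1,\infty$. For $1<q<\infty$, take $F=\operatorname{Span}(e_1-e_2,e_3)$ and the section through $s(e_1+e_2)$, where $\delta=1-2s^q\downarrow0$. Its widths in the two spanning directions have orders $\delta^{1/2}$ and $\delta^{1/q}$. ∎

In the plane, every convex body has round sections, in agreement with [2]. It has smooth sections exactly when it has no corner.

### 6.2 Examples of Closedness

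**Proposition 10.** *If $\partial K$ is $C^2$ with positive principal curvatures, then $K$ has smooth sections. Hence all spaces of ridge sums on $K$ are closed in $C(K)$ and in $L^p(K)$, $1\le p<\infty$.*

*Proof.* By Blaschke's rolling theorem [16], there are radii $\rho\le R$ such that each boundary point lies on a ball of radius $\rho$ contained in $K$, and on a ball of radius $R$ containing $K$.

Consider a boundary point of a planar section through the interior. Let $\theta>0$ be the length of the projection of the unit normal onto the plane. The two balls cut the plane in discs of radii $\rho\theta$ and $R\theta$, so the section has diameter at most $2R\theta$. After normalization, each boundary point therefore lies on a disc of radius $\rho/(2R)$ contained in the section. This property passes to Hausdorff limits and implies smoothness. ∎

In Example 2, polynomial moments turn out to be the only consistency conditions.

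**Corollary 11.** *Let $K$ have round sections, let $1<q\le\infty$, and let $m_i$ be the image under $A_i$ of Lebesgue measure on $K$. Let $\gamma_i\in L^q(m_i)$. There is $\varphi\in L^q(K)$ with $(A_i)_*(\varphi\,dx)=\gamma_i\,m_i$ for all $i$ if and only if*
$$\sum_i\int P_i\,\gamma_i\,dm_i=0$$
*for all polynomials $P_i$ with $\sum_iP_i\circ A_i=0$.*

### 6.3 Exact Representation on the Whole Space

**Corollary 12.** *In Example 3, every $C^k$ function in the universality class, $0\le k\le\infty$, equals $\sum_iH(A_ix)$ for a single function $H$ of class $C^k$.*

*Proof.* Such a function is an invariant solution. Write it as $\sum_i g_i\circ A_i$ with $g_i\in C^k$, using Theorem 6, or Lemma 15(a) if $k=\infty$. Averaging over $G$ gives the claim with $H=\frac1r\sum_ig_i$. ∎

**Corollary 13.** *Suppose that the entries of the $A_i$ are algebraic numbers. If $f\in C^k(\mathbb R^n)$, $0\le k\le\infty$, equals $\sum_ig_i\circ A_i$ for arbitrary, possibly non-measurable, functions $g_i$, then it has such a representation with all $g_i\in C^k$.*

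By [4], Corollary 13 does not extend to all real matrices.

## 7 Limitations

Theorem 8 concerns all families of maps at once. For one prescribed family, its conditions are sufficient but need not be necessary, as coordinate projections on a cube show. We do not treat non-convex domains, or $C^k$ regularity up to the boundary for $k\ge1$. Our constants come from compactness and the open mapping theorem, so they are not explicit.

## 8 Conclusions

The differential constraints that describe limits of ridge sums also describe the exact sums on every open convex set. On a convex body, the only obstructions come from planar sections. Sections that become thin obstruct closedness in all the norms considered, while corners of limiting planar sections obstruct it only in the uniform norm. A criterion for a single prescribed family, with effective constants, is a natural next step.

## Appendix A. On Constant-Coefficient Systems

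We use the following classical result [8, Section 7.6]. Its real form follows by taking real parts.

**Theorem 14 (Ehrenpreis, Malgrange, Palamodov).** *Let $\Omega\subset\mathbb R^n$ be open and convex, and let $P$ be a matrix of polynomials.*

(a) *If $f$ is smooth and $Q(\partial)f=0$ for every polynomial row $Q$ with $QP=0$, then $P(\partial)u=f$ has a smooth solution on $\Omega$. Equivalently, $C^\infty(\Omega)$ is an injective module over the polynomial ring.*

(b) *The exponential-polynomial solutions of $P(\partial)u=0$ span a dense subspace of its smooth solutions on $\Omega$.*

**Lemma 15.** *Let $\Omega$ and $X$ be as in Theorem 6.*

(a) *Every smooth solution on $\Omega$ is the sum of a smooth tuple.*

(b) *Every solution in $X(\Omega)$ is a limit in $X(\Omega)$ of polynomial solutions. The same holds for relations.*

*Proof.* (a) A smooth solution $f$ defines a module homomorphism $\mathbb R[\xi]/I\to C^\infty(\Omega)$ with $1\mapsto f$. The diagonal map $\mathbb R[\xi]/I\to\bigoplus_i\mathbb R[\xi]/I_i$ is injective. By Theorem 14(a), the homomorphism extends to the direct sum. The images of the $r$ generators form a tuple with sum $f$.

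(b) Mollification gives smooth approximants on a convex neighborhood of any given compact set. By Theorem 14(b), these are limits of entire solutions, or entire relations. Both systems can be written with homogeneous equations, so Taylor polynomials of entire solutions of either system solve the same system. ∎

**Lemma 16.** *Let $U'\Subset U$ be bounded open convex sets, and let $k\ge0$. There are an integer $s$ and a bounded linear map $B$ from $H^s(U)$ to the tuples in $C^k_b(U')$ such that $\Sigma Bh=h$ on $U'$ for every smooth solution $h\in H^s(U)$.*

*Proof.* Choose $t$ with $H^t(U')\subset C_b^k(U')$. For a smooth solution $h$ on $U$, let $Bh$ be the tuple of least Hilbert norm in $H^t(U')^r$ whose sum is $h|_{U'}$. It exists by Lemma 15(a), and it depends linearly on $h$.

The map $\Sigma$ from smooth tuples onto smooth solutions on $U$ is open, by the open mapping theorem for Fréchet spaces. Hence $\|Bh\|$ is bounded by a continuous seminorm of $h$ in $C^\infty(U)$, and therefore by $C\|h\|_{H^s(U)}$ for some $s$. Extend $B$ by continuity to the closure of the smooth solutions in $H^s(U)$, and by zero on the orthogonal complement. ∎

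## Appendix B. On Sections of Convex Bodies

We use four standard facts about a convex body $S$; see [16].

- Parallel sections of $S$ vary upper semicontinuously. They vary continuously as long as they meet the interior.
- If convex bodies $S_m$ converge to $S$, then each compact subset of $\operatorname{int}S$ eventually lies in $S_m$.
- In that case, the sections by a fixed affine subspace meeting $\operatorname{int}S$ also converge.
- The interior of the tangent cone at $x\in\partial S$ is $\bigcup_{t>0}t(\operatorname{int}S-x)$. The cone is a half-space exactly when the supporting hyperplane at $x$ is unique.

**Lemma 17.** *Let $K$ have round sections, let $F\neq0$ be any subspace, and let $S\in\mathcal S_F(K)$.*

(a) *$S$ has nonempty interior in $F$.*

(b) *If $0\ne E\subset F$, every nonempty section of $S$ parallel to $E$ is a point or is homothetic to a member of $\mathcal S_E(K)$.*

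(c) *If $\dim F\ge3$, then $S$ is smooth.*

*Proof.* Write $S=\lim S_m$, where the $S_m$ are normalized sections of $K$ through interior points.

(a) Let $\|\cdot\|_m$ be the norm on $F$ with unit ball $S_m-S_m$. For a unit vector $e$, the longest chord of $S_m$ parallel to $e$ has length $1/\|e\|_m$. The minimum of $\|\cdot\|_m$ on the Euclidean unit sphere is $1$. Let $\lambda_m$ be its maximum. If $\lambda_m$ has a bounded subsequence, then $S-S$ contains a ball of $F$, and (a) follows.

Otherwise, a subsequence of $\|\cdot\|_m/\lambda_m$ converges uniformly on the sphere to a seminorm that vanishes at some unit vector $e$ and not at another, $e'$. Thus $\|e\|_m/\|e'\|_m\to0$. Shrink a longest chord parallel to $e$ by the factor $1/2$ toward an interior point. Consider the section of $S_m$ parallel to $\operatorname{Span}(e,e')$ through the resulting segment. Its diameter is at least $1/(2\|e\|_m)$, and its inradius is at most $1/\|e'\|_m$. This contradicts roundness.

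(b) A section through an interior point of $S$ is a limit of sections through interior points of the $S_m$. These are homothetic to sections through interior points of $K$, which proves the claim in this case.

For any $x\in S$, choose $z\in\operatorname{int}S$. The section through $(1-t)x+tz$ contains $(1-t)(S\cap(x+E))+tz$. Together with upper semicontinuity, this shows that it converges to $S\cap(x+E)$ as $t\downarrow0$. The claim follows because $\mathcal S_E(K)$ is closed.

(c) Translate a given boundary point to $0$, and let $\mathcal C$ be the tangent cone there. We first show that for every plane $E\subset F$,
$$\mathcal C\cap E\ne\{0\}\quad\Longrightarrow\quad \mathcal C\cap E\text{ has nonempty interior in }E. \tag{2}$$
Let $0\ne e\in\mathcal C\cap E$ and $z\in\operatorname{int}S$. The ray $z+\mathbb R_+e$ lies in $\operatorname{int}\mathcal C$. Hence the diameter $D_t$ of $S^t=(tS)\cap(z+E)$ tends to infinity with $t$. By (b) and roundness, each set $(S^t-z)/D_t$ contains a disc of a fixed radius. These sets lie in the unit ball of $E$ and in $\mathcal C-z/D_t$. A limit of the discs lies in $\mathcal C\cap E$, proving (2).

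Suppose that $\mathcal C$ is not a half-space. Then $\mathcal C=\Lambda\oplus\mathcal C'$, where $\Lambda$ is a subspace and $\mathcal C'$ is a pointed cone of dimension at least two.

If $\Lambda\ne0$, choose $0\ne e\in\Lambda$ and $e'\in\operatorname{Span}\mathcal C'$ with $\pm e'\notin\mathcal C'$. Then $\mathcal C\cap\operatorname{Span}(e,e')$ is a line.

If $\Lambda=0$, then $\mathcal C$ has a compact convex base of dimension $\dim F-1\ge2$. Choose an exposed point $e$ of the base, and a line $e+\mathbb Re'$ in its affine hull that meets it only at $e$. Then $\mathcal C\cap\operatorname{Span}(e,e')$ is a ray.

Both cases contradict (2). ∎

## Appendix C. On Planar Domains

Closedness on a fixed planar convex body is known [2]. We need a constant that is uniform in the body, so we give a proof.

**Lemma 18.** *Let $N_1,\dots,N_r$ be nonzero subspaces of $\mathbb R^2$, let $1\le p<\infty$, and let $\rho>0$. There is $C$ such that*
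$$\operatorname{dist}_{L^p(S)}(u,\mathcal R)\le C\,\|\Sigma u\|_{L^p(S)}$$
*for every continuous tuple $u$ on $\mathbb R^2$ and every convex body $S$ with $B(0,\rho)\subset S\subset B(0,1)$.*

*Proof.* If $N_i\subset N_j$ with $i\ne j$, we can move $u_j$ into $u_i$ by subtracting a relation. The case $r=1$ is trivial. We may therefore assume that the $N_i$ are $r\ge2$ distinct lines. Put $f=\Sigma u$.

Fix $i$ and choose orthonormal coordinates with $u_i(x)=g(x_1)$. Let $[\alpha,\beta]$ be the range of $x_1$ on $S$. Let $w(t)$ be the length of the chord $S\cap\{x_1=t\}$, and let $d(t)$ be the distance from $t$ to $\{\alpha,\beta\}$.

Taking convex hulls of $B(0,\rho)$ with points of $S$ over $\alpha$ and $\beta$ shows that $S$ contains a disc of radius $\rho d(t)$ centered on this chord. By convexity, a subchord of length $w(t)/2$ consists of centers of discs of radius $\rho d(t)/2$ contained in $S$.

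For $j\ne i$, choose $v_j\in N_j$ with first coordinate $1$. With $\Delta$ denoting forward differences,
$$\Delta_h^{r-1}g(x_1)=\Big(\prod_{j\ne i}\Delta_{hv_j}\Big)f(x). \tag{3}$$
For $l\ge0$, put
$$J_l=\beta-(\beta-\alpha)2^{-l-2}[1,3],\qquad \varepsilon_l=\|f\|_{L^p(S\cap\{x_1\in J_l\})}.$$
Then $\sum_l\varepsilon_l^p\le2\|f\|_{L^p(S)}^p$. Let $w_l$ be the value of $w$ at the midpoint of $J_l$. Since $w$ is nonnegative and concave, it is comparable to $w_l$ on $J_l$ with absolute constants, and $w_m\le4w_l$ for $m\ge l$.

Let $|h|\le c2^{-l}$, where $c$ is small in terms of $\rho$ and the $v_j$. Integrate the $p$-th power of (3) over the subchords above those $t$ for which $t$ and $t+(r-1)h$ lie in $J_l$. This bounds the $L^p$ norm of $\Delta_h^{r-1}g$ over these $t$ by $Cw_l^{-1/p}\varepsilon_l$.

Whitney's theorem [5] bounds the $L^p(J)$ distance to the polynomials of degree at most $r-2$ by a constant times the modulus of smoothness of order $r-1$. The modulus may be taken at any fixed fraction of $|J|$. We obtain such polynomials $P_l$ with
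$$w_l^{1/p}\|g-P_l\|_{L^p(J_l)}\le C\varepsilon_l .$$
The intervals $J_l$ and $J_{l+1}$ overlap in a fixed proportion of their length. By equivalence of norms on polynomials,
$$\sup_{[\min J_l,\,\beta]}|P_{l+1}-P_l|\le C(2^{-l}w_l)^{-1/p}(\varepsilon_l+\varepsilon_{l+1}).$$
Summing over $l<m$ gives
$$w_m^{1/p}\|g-P_0\|_{L^p(J_m)}\le C\sum_{l\le m}2^{-(m-l)/p}\varepsilon_l .$$
By Young's inequality, the right-hand side has $\ell^p$ norm at most $C\|f\|_{L^p(S)}$. The interval $J_0$ is the middle half of $[\alpha,\beta]$, so the same argument applies toward $\alpha$ with the same $P_0$.

Doing this for every $i$ yields a polynomial tuple $Q$ of degree at most $r-2$ with $\|u-Q\|_{L^p(S)}\le C\|f\|_{L^p(S)}$. Such tuples form a finite-dimensional space, so
$$\operatorname{dist}_{L^p(B(0,1))}(Q,\mathcal R)\le C\|\Sigma Q\|_{L^p(B(0,\rho))}\le C'\|f\|_{L^p(S)}.$$
The lemma follows. ∎

## Appendix D. Proofs and Auxiliary Results

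**Proof of Proposition 4.** The space $\mathcal Z_X(K)$ is closed and contains $\mathcal M_X(K)$. Conversely, assume $0\in\operatorname{int}K$ and let $f\in\mathcal Z_X(K)$. As $t\uparrow1$, the functions $f(t\,\cdot)$ converge to $f$ in $X(K)$. Each is a solution on a convex neighborhood of $K$. By Lemma 15(b), $f$ is a limit in $X(K)$ of polynomial solutions. By Lemma 15(a), these are sums of continuous tuples on $\mathbb R^n$. ∎

**Proof of Theorem 6.** Only the existence of a decomposition needs proof. For a subspace $F$, let $X_F(\Omega)$ consist of the functions whose derivatives of all orders $\ge0$ along $F$ belong to $X(\Omega)$. We prove the following by downward induction on $\dim F$.

*Claim.* If $\Omega'\Subset\Omega$ are open and convex, every solution $f\in X_F(\Omega)$ is the sum of a tuple in $X(\Omega')$.

*Step 1: isolating a subfamily.* Put $T=\{i:N_i\subset F\}$, and choose an open convex set $\Omega_1$ with $\Omega'\Subset\Omega_1\Subset\Omega$. For $j\notin T$, let
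$$M_jf(x)=\int_{N_j}f(x-v)\,\theta_j(v)\,dv,$$
where $\theta_j$ is a smooth probability density on $N_j$. We take its support in a ball about $0$ so small that all products below are defined on $\Omega_1$. Set
$$h=\prod_{j\notin T}(1-M_j)f\in X_F(\Omega_1).$$

The difference $f-h$ is a signed sum of nonempty products of the $M_j$ applied to $f$. Each term is a solution. A term containing $M_j$ belongs to $X_{F+N_j}(\Omega_1)$, because derivatives along $N_j$ can be placed on $\theta_j$. Since $F+N_j$ is larger than $F$, all these terms decompose on $\Omega'$ by induction. When $F=\mathbb R^n$ there are no such terms, which starts the induction.

It remains to decompose $h$. We have
$$(1-M_j)f=\int_{N_j}\int_0^1(\partial_vf)(\cdot-tv)\,\theta_j(v)\,dt\,dv .$$
Thus $h$ is an average of translates of the distributions $\prod_{j\notin T}\partial_{v_j}f$, with $v_j\in N_j$. If $P\in\bigcap_{i\in T}I_i$, then $P\prod_{j\notin T}(v_j\cdot\xi)\in I$. Consequently,
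$$P(\partial)h=0\qquad\text{for all }P\in\bigcap_{i\in T}I_i. \tag{4}$$
If $T$ is empty, we may take $P=1$, and so $h=0$.

*Step 2: decomposition with parameters.* Suppose that $T\ne\emptyset$, and use coordinates $(x,y)\in F\times F^\perp$. For each $y_0$ in the projection of $\overline{\Omega'}$, choose bounded open convex sets $U'\Subset U\subset F$ and a ball $W$ about $y_0$ such that
$$\overline U\times\overline W\subset\Omega_1,\qquad \overline{\Omega'}\cap(F\times W)\subset U'\times W.$$

All $x$-derivatives of $h$ lie in $X(\Omega_1)$. Hence, for every $s$, the map $y\mapsto h(\cdot,y)$ belongs to $C^k(W;H^s(U))$ or to $W^{k,p}(W;H^s(U))$, according to the choice of $X$. In the second case we use Sobolev embedding in $x$. By (4), $h(\cdot,y)$ is a smooth solution for the family $(N_i)_{i\in T}$ in $F$, for every or almost every $y$, respectively.

Apply the operator $B$ of Lemma 16 for this family to each $h(\cdot,y)$. Being bounded and linear, $B$ commutes with $y$-derivatives. We obtain a tuple in $X(U'\times W)$, indexed by $T$, with sum $h$. Functions of $y$ are constant along $N_i$ for $i\in T$. A finite smooth partition of unity in $y$ therefore combines these tuples into a decomposition of $h$ on $\Omega'$. This proves the claim.

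*Step 3: exhaustion.* Exhaust $\Omega$ by open convex sets $O_1\Subset O_2\Subset\cdots$. The claim with $F=0$ gives tuples $u^m$ in $X(O_m)$ with sum $f$. Each difference $u^{m+1}-u^m$ is a relation on $O_m$. By Lemma 15(b), we can successively subtract polynomial relations from $u^{m+1}$ so that this difference has $C^k$ or $W^{k,p}$ norm at most $2^{-m}$ on $O_{m-1}$. The tuples then converge in $X(\Omega)$ to a decomposition of $f$. ∎

The next estimate carries the decomposition to the boundary.

**Proposition 19.** *Let $1\le p\le\infty$. Assume that $K$ has round sections if $p<\infty$, and smooth sections if $p=\infty$. Let $N_1,\dots,N_r$ be nonzero subspaces of a subspace $F\subset\mathbb R^n$. There is $C$ such that*
$$\operatorname{dist}_{L^p(S)}(u,\mathcal R)\le C\,\|\Sigma u\|_{L^p(S)} \tag{5}$$
*for every $S\in\mathcal S_F(K)$ and every continuous tuple $u$ on $F$.*

*Proof.* The constant in (5) is unchanged by translations and dilations of $S$. We use induction on $\dim F$, and write $\|\cdot\|_D$ for the $L^p$ norm on a set $D$.

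If $\dim F=2$ and $p<\infty$, Lemma 18 applies. In all other cases, every member of $\mathcal S_F(K)$ is a smooth convex body in $F$. This is trivial in dimension one, assumed in dimension two, and given by Lemma 17 in higher dimensions. By compactness, it suffices to find one constant for all $S$ near a fixed member $S_0$.

*Step 1: covering the boundary.* Let $x\in\partial S_0$ have outer normal $\nu$. Put
$$T=\{i:N_i\perp\nu\},\qquad E=\sum_{i\in T}N_i\subsetneq F.$$
Every point of the compact set $S_0\cap(x+E)$ is a boundary point with the same unique normal $\nu$. For $j\notin T$, a vector of $N_j$ therefore moves such a point into $\operatorname{int}S_0$.

Hence $S_0\cap(x+E)$ is covered by finitely many open balls, each with the following property: for every $j\notin T$, some $N_j$-translate of its closure lies in $\operatorname{int}S_0$. Let $O$ be their union. Choose a continuous function $\chi:F\to[0,1]$, constant along $E$ and equal to $1$ near $x$, such that $S_0\cap\operatorname{supp}\chi\subset O$.

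Select finitely many such data $(T_a,E_a,O_a,\chi_a)$, $a=1,\dots,m$, so that the interiors of the sets $\{\chi_a=1\}$ cover $\partial S_0$. Choose a compact set $D\subset\operatorname{int}S_0$ containing all the translated balls and the part of $S_0$ outside these interiors. Choose an open convex set $\Omega$ with $D\subset\Omega\Subset\operatorname{int}S_0$. For all $S$ sufficiently close to $S_0$,
$$\Omega\subset S\subset D\cup\bigcup_a\{\chi_a=1\},\qquad S\cap\operatorname{supp}\chi_a\subset O_a .$$
Fix such an $S$, a continuous tuple $u$ with sum $f$, and $\varepsilon>0$. The constants below are independent of these choices.

*Step 2: the interior.* By Theorem 6 and the open mapping theorem, $f$ is the sum of a tuple $u'$ on $\Omega$ with $\|u'\|_D\le C\|f\|_S+\varepsilon$. Here we use $X=L^p_{\rm loc}$ if $p<\infty$, and $X=C^0$ if $p=\infty$. By Lemma 15(b), the relation $u-u'$ is within $\varepsilon$ of a polynomial relation on $D$. After subtracting the latter from $u$, we have
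$$\|u\|_D\le C(\|f\|_S+\varepsilon). \tag{6}$$

*Step 3: correction along sections.* Fix $a$ with $T=T_a\ne\emptyset$, and put $E=E_a$ and $Z=S\cap\operatorname{supp}\chi_a$. We claim that every continuous tuple $v$ on $F$ indexed by $T$ admits a continuous relation $\kappa$, indexed by $T$, with
$$\|v-\kappa\|_Z\le C(\|\Sigma v\|_Z+\varepsilon). \tag{7}$$
Write points of $F$ as $(x,y)$, with $x\in E$ and $y\perp E$. Let $S_y\subset E$ be the section over $y$. Note that $Z$ is a union of whole sections. By Lemma 17(b), the induction hypothesis applies with one constant to every $S_y$ that is not a point.

Suppose that $p=\infty$. For every $y$ in the projection of $Z$, there is a continuous relation $\kappa^y$ on $E$ with
$$\|v(\cdot,y)-\kappa^y\|_{S_y}<C\|\Sigma v\|_Z+\varepsilon.$$
If $S_y$ is a point, a constant relation does this. By upper semicontinuity of sections, the same $\kappa^y$ works for all nearby parameters. Choose a finite continuous partition of unity $(\psi_b)$ on the projection of $Z$, subordinate to these neighborhoods. Then
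$$\kappa(x,y)=\sum_b\psi_b(y)\,\kappa^{y_b}(x)$$
is a relation satisfying (7).

Suppose that $p<\infty$. For $y$ interior to the projection of $S$, choose $\kappa^y$ with
$$\|v(\cdot,y)-\kappa^y\|_{S_y}<C\|\Sigma v(\cdot,y)\|_{S_y}+\varepsilon.$$
This inequality persists for nearby parameters, by continuity of sections. Given a compact set $Y$ of interior parameters, choose finitely many subordinate continuous functions $\psi_b\ge0$ whose sum is at most $1$ everywhere and equals $1$ on $Y$. Define $\kappa$ as above. Then
$$\|(v-\kappa)(\cdot,y)\|_{S_y}\le C\|\Sigma v(\cdot,y)\|_{S_y}+\varepsilon+\mathbf 1_{y\notin Y}\|v(\cdot,y)\|_{S_y}.$$
Take the $L^p$ norm in $y$ over the projection of $Z$. For $Y$ large enough, the last term contributes at most $\varepsilon$. This proves (7).

*Step 4: combining the corrections.* Put $G_0=D$ and $G_a=G_{a-1}\cup(S\cap\{\chi_a=1\})$. We show successively that, after subtracting relations,
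$$\|u\|_{G_a}\le C(\|f\|_S+\varepsilon).$$
For $a=0$, this is (6). Assume it for $a-1$, and let $Z=S\cap\operatorname{supp}\chi_a$.

For $j\notin T_a$, translate the balls of $O_a$ into $D$ along $N_j$. This gives $\|u_j\|_Z\le C\|u_j\|_D$, which is the required bound for these entries. If $T_a$ is empty, the step is complete.

Otherwise, the tuple $v=(u_i)_{i\in T_a}$ has sum $f-\sum_{j\notin T_a}u_j$. Hence $\|\Sigma v\|_Z\le C(\|f\|_S+\varepsilon)$. Take $\kappa$ from (7). Since $\chi_a$ is constant along $E_a$, the product $\chi_a\kappa$ is a relation. Subtracting it replaces $v$ by
$$(1-\chi_a)\,v+\chi_a\,(v-\kappa).$$
On $G_a$, the first term vanishes outside $G_{a-1}$, where $v$ is already controlled. The second term is controlled by (7). This completes the step.

Finally, $G_m=S$. Letting $\varepsilon\to0$ proves (5). ∎

**Proof of Theorem 8.** We put $p=\infty$ when $X=C$.

*Sufficiency.* Proposition 19 with $F=\mathbb R^n$ gives (5) on $K$. Let $f\in\mathcal Z_X(K)$. By the proof of Proposition 4, we can write $f=\sum_mf_m$ in $X(K)$, where $\sum_m\|f_m\|<\infty$ and each $f_m$ is the sum of a continuous tuple on $\mathbb R^n$. By (5), we can choose this tuple $(g_i^m\circ A_i)_i$ with norm at most $C\|f_m\|+2^{-m}$.

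For each $i$, the series $g_i=\sum_mg_i^m$ then converges in $C(A_iK)$, or in $L^p$ of the image of Lebesgue measure on $K$. Thus $f=\sum_ig_i\circ A_i\in\mathcal M_X(K)$.

*Necessity.* Let $F$ be a plane, and let $a,b$ be independent linear forms on $F$. In coordinates $(x,y)\in F\times F^\perp$, define the maps of rank $n-1$
$$A_1(x,y)=(a(x),y),\qquad A_2(x,y)=(b(x),y).$$
We first show that closedness of $\mathcal M_X(K)$ for this pair implies
$$\inf_{c\in\mathbb R}\|g_1\circ a-c\|_{L^p(S)}\le C\,\|g_1\circ a+g_2\circ b\|_{L^p(S)} \tag{8}$$
for all $g_1,g_2\in C(\mathbb R)$ and all sections $S=K_y$ through the interior.

By the open mapping theorem, every element of $\mathcal M_X(K)$ has a decomposition whose norm is at most $C$ times its own. Apply this to $\psi(y)(g_1\circ a+g_2\circ b)$, where $\psi\ge0$ is a continuous bump at an interior parameter $y_0$. On a planar convex body, a function of $a$ that agrees almost everywhere with a function of $b$ is constant, since two independent directional derivatives vanish. The first summand of any decomposition is therefore $\psi(y)\,g_1\circ a-c(y)$.

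Let $e(y)$ be the infimum on the left of (8) and $m(y)$ the norm on the right, for $S=K_y$. We obtain $\|\psi e\|_{L^p(dy)}\le C\|\psi m\|_{L^p(dy)}$. Both $e$ and $m$ are continuous at $y_0$, so shrinking the bump proves (8). Since $g_1$ and $g_2$ are arbitrary, (8) also holds on all homothetic copies of these sections.

Suppose that $K$ does not have round sections. Then normalized sections $S_m$, parallel to some plane $F$, converge to a segment of length $1$ in a line $\mathbb Rv$, with $|v|=1$. Choose independent forms with $a(v)=b(v)=1$, and take $g_1(t)=t$ and $g_2(t)=-t$. Divide (8) by $|S_m|^{1/p}$. The right-hand side tends to zero, because $\sup_{S_m}|a-b|\to0$.

To bound the left-hand side from below, shrink $S_m$ by the factor $1/4$ toward a maximum point of $a$, and separately toward a minimum point. Each of the two copies occupies $1/16$ of $S_m$. For every $c$, the inequality $|a-c|\ge\frac14\operatorname{osc}_{S_m}a$ holds on one of them. Since $\operatorname{osc}_{S_m}a\to1$, inequality (8) fails. Thus closedness fails for this pair, both in $L^p$ and in $C$.

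Suppose finally that $X=C$ and that some planar body $S\in\mathcal S_F(K)$ has a corner at $x_0$. There is a linear form $a$ with $a(x-x_0)\ge|x-x_0|$ on $S$. Choose an independent form $b$ with $|a-b|\le1/2$. For $p=\infty$, inequality (8) passes to Hausdorff limits, so closedness would imply (8) on $S$. Take
$$g_1(t)=\log\big(\delta+|t-a(x_0)|\big),\qquad g_2(t)=-\log\big(\delta+|t-b(x_0)|\big).$$
Then $|g_1\circ a+g_2\circ b|\le\log2$ on $S$, while the oscillation of $g_1\circ a$ tends to infinity as $\delta\downarrow0$. This contradicts (8). ∎

**Proof of Corollary 11.** Necessity is immediate. For sufficiency, let $p$ be conjugate to $q$. On continuous tuples $u=(g_i\circ A_i)_i$, define $\lambda(u)=\sum_i\int g_i\gamma_i\,dm_i$. By hypothesis and Lemma 15(b), $\lambda$ vanishes on $\mathcal R$. Hölder's inequality and (5) then give $|\lambda(u)|\le C\|\Sigma u\|_{L^p(K)}$. By the Hahn–Banach theorem, there is $\varphi\in L^q(K)$ with $\lambda(u)=\int_K\varphi\,\Sigma u$ for all $u$. This $\varphi$ has the required projections. ∎

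**Proof of Corollary 13.** By Theorem 6 and Lemma 15(a), it suffices to show that $P(\partial)f=0$ for each homogeneous $P\in I$. Let $d=\deg P$. We identify $\mathbb R[\xi]$ with the symmetric algebra of $\mathbb R^n$, so that $I_i$ is generated by $N_i$.

Let $\Bbbk\subset\mathbb R$ be a number field containing all the entries. Let $\Gamma$ be the additive group generated by a $\mathbb Q$-basis of $\Bbbk^n$. Put
$$\Gamma_i=\Gamma\cap N_i,\qquad W=\Gamma\otimes_{\mathbb Z}\mathbb R,\qquad W_i=\Gamma_i\otimes_{\mathbb Z}\mathbb R.$$
The natural map $\pi:W\to\mathbb R^n$ sends $W_i$ onto $N_i$, since $N_i$ has a basis in $\Bbbk^n$.

The algebra $\Bbbk\otimes_{\mathbb Q}\mathbb R$ is a product of fields. It acts on $W$ and preserves each $W_i$. Let $e$ be the idempotent of the factor corresponding to the inclusion $\Bbbk\subset\mathbb R$. Then $\pi$ restricts to an isomorphism $eW\to\mathbb R^n$, whose inverse $\sigma$ satisfies $\sigma(N_i)=eW_i\subset W_i$. Hence $\sigma(P)$ lies in the ideal generated by $W_i$, for every $i$.

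In the Noetherian group algebra $\mathbb R[\Gamma]$, let $J_i$ be generated by the elements $[\gamma]-1$ with $\gamma\in\Gamma_i$. The map $[\gamma]\mapsto\exp\gamma$ identifies the completion at the augmentation ideal with the completed symmetric algebra of $W$. There, $J_i$ generates the same ideal as $W_i$. Completion is flat, so extension of ideals commutes with finite intersections. It follows that there is a finite sum
$$\sum_\gamma c_\gamma[\gamma]\in\bigcap_iJ_i$$
whose image agrees with $\sigma(P)$ through degree $d$. Applying $\pi$, we see that $\sum_\gamma c_\gamma e^{\gamma\cdot\xi}$ agrees with $P(\xi)$ through degree $d$.

For every real $t$, membership in $J_i$ implies that the operator $h\mapsto\sum_\gamma c_\gamma h(\cdot+t\gamma)$ annihilates every function constant along $N_i$. It therefore annihilates $f$. By Taylor's formula applied to test functions,
$$0=t^{-d}\sum_\gamma c_\gamma f(\cdot+t\gamma)\longrightarrow P(\partial)f\qquad(t\to0)$$
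in the sense of distributions. ∎
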